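# Compound RDFS Annotations under the Product and Łukasiewicz t-Norms: Time+Fuzzy Entailment Is PSPACE-Complete and Provenance+Fuzzy Entailment Is NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann, Lopes, Polleres and Straccia combine two annotation domains for RDFS into a compound domain, so that a triple can hold to some degree during some period, or according to some sources. We determine the complexity of ground entailment under their semantics. For the product and Łukasiewicz t-norms, with degrees written in binary, it is PSPACE-complete for time+fuzzy and NEXPTIME-complete for provenance+fuzzy. Both lower bounds need only subclass triples, each annotated in just one of the two domains. On acyclic graphs the first problem becomes NP-complete, while the second remains NEXPTIME-complete. With degrees in unary, the problems are NP-complete and $\Sigma_2^p$-complete, respectively. For the minimum t-norm they are in P and coNP-complete. The classification extends to all finite ordinal sums of the product and Łukasiewicz t-norms with rational endpoints.

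## 1. Introduction

Annotated RDFS [1] attaches to each triple a value from an annotation domain, such as a period of validity, a degree of truth or a provenance formula. For a subclass hierarchy, temporal reasoning amounts to reachability and fuzzy reasoning to a best-path computation. Both take polynomial time.

The main novelty of [1] is a construction that combines two domains, illustrated there by *time+fuzzy* annotations under the product t-norm. It is also proposed as a way of reasoning over the union of a temporal dataset and a fuzzy one. The authors note that their normalisation of compound annotations is inefficient, and expect that it can be made considerably cheaper.

In this paper, we ask what it costs to *reason* in a compound domain, whichever algorithm is used. We obtain the following results.

1. We characterise the degree to which a triple is entailed as the optimum of a formula minimisation problem.
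2. For the product and Łukasiewicz t-norms and binary degrees, we prove that time+fuzzy entailment is PSPACE-complete. It is so already for the union of a purely temporal and a purely fuzzy subclass hierarchy, cycles being allowed.
3. Under the same assumptions, we prove that provenance+fuzzy entailment is NEXPTIME-complete, already for acyclic hierarchies. This problem therefore has no polynomial-time algorithm, unconditionally.
4. We complete the classification for acyclic graphs, unary degrees, the minimum t-norm and finite ordinal sums with rational endpoints.

Section 2 recalls compound annotations and Section 3 gives a deductive system for them. Section 4 presents the classification and the constructions behind it. The longer proofs are in Appendix A.

#### Related Work

Temporal RDF is due to Gutiérrez *et al.* [3], and the fuzzy RDF used here to Straccia [4]. Buneman and Kostylev [5] study the algebra of RDFS annotations. The closest work is [1], which states that the closure of a graph is computable in polynomial time provided that the domain operations are polynomially bounded. It gives no bound for compound domains, and we know of no published classification of their entailment problem.

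Kostylev and Buneman [6] combine dependent annotations for relational algebra. Dignös *et al.* [7] combine time with a semiring by evaluating each snapshot separately. The snapshot semantics differs from that of [1], and our lower bounds do not concern it (see Section 4.5).

Classical ground RDFS entailment is P-hard, by a reduction of de Bruijn and Heymans [8] that puts RDFS keywords outside the predicate position. Our reductions use nothing but transitivity of the subclass relation. Borgwardt *et al.* [9] show that the Łukasiewicz t-norm makes subsumption in the description logic $\mathcal{EL}$ EXPTIME-hard. There the fuzzy language is hard by itself, whereas fuzzy hierarchies are tractable.

The size of expressions describing the paths of a graph was studied by Ehrenfeucht and Zeiger [10], and that of formulae for Datalog provenance by Fan *et al.* [11]. Makhija and Gatterbauer [12] show that minimising the provenance formula of certain conjunctive queries is NP-complete. We borrow two ideas. Weighting symbols so as to control the shape of an optimal formula is a device of Buchfuhrer and Umans [13]. Comparing two exponentially long tables at universally chosen addresses is familiar from multiple-person alternation [14].

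## 2. Preliminaries – RDFS with Compound Annotations

### 2.1. Syntax

We consider ground triples of URIs in the fragment $\rho$df [2], whose *keywords* are $\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range}$. We write $\tau_1,\tau_2\vdash\tau$ for an instance of one of the following rules:

$$
\begin{array}{ll}
(A,\mathsf{sp},B),(B,\mathsf{sp},C)\vdash(A,\mathsf{sp},C) & (A,\mathsf{sp},B),(X,A,Y)\vdash(X,B,Y)\\
(A,\mathsf{sc},B),(B,\mathsf{sc},C)\vdash(A,\mathsf{sc},C) & (A,\mathsf{sc},B),(X,\mathsf{type},A)\vdash(X,\mathsf{type},B)\\
(A,\mathsf{dom},B),(X,A,Y)\vdash(X,\mathsf{type},B) & (A,\mathsf{range},B),(X,A,Y)\vdash(Y,\mathsf{type},B).
\end{array}
$$

On URIs, the implicit typing rules of [1, 2] are compositions of two of these.

The first annotation domain is a lattice $L$ of sets of *worlds*, under union and intersection. Its top element $\top$ is the set of all worlds.

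- In the *temporal domain*, the worlds are the points of $\mathbb Q\cup\{\pm\infty\}$, and $L$ consists of the finite unions of closed intervals.
- In the *provenance domain*, the worlds are the valuations of the atomic provenances. An element of $L$ is given by a monotone propositional formula and identified with its set of models.

The second domain is $[0,1]$ with a t-norm $\otimes$. Until Section 4.4, this is the minimum, the product, or the Łukasiewicz t-norm $\max(0,y+y'-1)$.

A *statement* has the form $\tau:\langle x,y\rangle$, with *extent* $x\in L$ and rational *degree* $y\in(0,1]$. A *graph* is a finite set of statements. Degrees are fractions whose numerators and denominators are written in binary, unless we say that they are in unary.

**Definition 2.1.** Let $G$ be a graph in which keywords occur only as predicates. Then $G$ is

- a *hierarchy* if all its predicates are $\mathsf{sc}$;
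- *acyclic* if neither its $\mathsf{sc}$-triples nor its $\mathsf{sp}$-triples contain a directed cycle;
- *separated* if no triple occurs in two statements, and each statement has degree $1$ or extent $\top$.

A separated time+fuzzy graph is thus the union of a temporal graph and a fuzzy graph, with missing values filled in by the top element as in [1, Section 5.3.1].

### 2.2. Semantics

Following [1, Section 5.2.2], a compound annotation is a *quasihomomorphism*, that is, a function $f:L\to[0,1]$ such that
$$f(x\cup x')\ge f(x)\otimes f(x')\quad\text{and}\quad f(x\cap x')\ge\max(f(x),f(x')).$$
The second condition says that $f$ is antitone. Quasihomomorphisms are ordered and multiplied pointwise. A finite set $A$ of pairs denotes the quasihomomorphism
$$\overline A(z)=\max\Big\{\bigotimes_{\langle x,y\rangle\in J}y\ \Big|\ J\subseteq A,\ z\subseteq\bigcup_{\langle x,y\rangle\in J}x\Big\}.$$
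This is the least one with $f(\emptyset)=1$ and $f(x)\ge y$ for all $\langle x,y\rangle\in A$. Annotating a triple with $A$ therefore amounts to making one statement per pair.

**Definition 2.2 (Entailment).** Let $G$ be a graph and $\tau:\langle x,e\rangle$ a statement with $x\neq\emptyset$, called the *query*. The *vocabulary* consists of their URIs and the keywords. A *model* of $G$ assigns to each triple $\rho$ over the vocabulary a quasihomomorphism $f_\rho$ with $f_\rho(\emptyset)=1$, such that

1. $f_\rho(x')\ge y$ for each statement $\rho:\langle x',y\rangle$ of $G$;
2. $f_\rho\ge f_{\rho_1}\otimes f_{\rho_2}$ whenever $\rho_1,\rho_2\vdash\rho$.

We write $G\models\tau:\langle x,e\rangle$ if $f_\tau(x)\ge e$ in every model.

**Remark 2.1.** This is the semantics of [1, Section 3.3] in Herbrand form, since the conditions imposed there on an interpretation $\mathcal I$ correspond to the six rules. Given $\mathcal I$, put $f_{(s,p,o)}=P[\![p^{\mathcal I}]\!](s^{\mathcal I},o^{\mathcal I})$, read as zero where undefined. Conversely, a family $(f_\rho)$ defines an interpretation whose resources, properties and classes are the vocabulary. The value at $\emptyset$ is immaterial: resetting it to $1$ preserves all conditions, and it is $1$ anyway for every classically derivable triple.

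**Remark 2.2.** The reasoner of [1] operates on normalised sets of pairs, and yields the same entailments. Normalisation preserves $\overline A$, so the normalised sum of $A$ and $B$ denotes the least quasihomomorphism above $\overline A$ and $\overline B$. Moreover, for every $x\ne\emptyset$ with $\overline A(x)>0$, a normalised $A$ contains a pair $\langle u,\overline A(x)\rangle$ with $u\supseteq x$ [1, Appendix A.2]. The normalised product thus denotes $\overline A\otimes\overline B$. Hence every annotation inferred by the reasoner holds in all models, and a fixpoint of the reasoner is a model.

## 3. Deductive System

**Definition 3.1 (Derivation).** A *derivation* from $G$ is a finite binary tree in which every node has a triple and an extent. There are three kinds of nodes.

- A *leaf* is labelled with a statement of $G$, and has its triple and extent.
- An *inference node* has triple $\tau$ and children with triples $\tau_1,\tau_2$, where $\tau_1,\tau_2\vdash\tau$. Its extent is the intersection of theirs.
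- A *merge node* has the same triple as both its children. Its extent is the union of theirs.

The tree derives the triple of its root, and *covers* every subset of the root's extent. Its *degree* is the $\otimes$-product of the degrees of all its leaves, counted with multiplicity.

A *trace* is obtained by descending from the root to both children of each inference node and to exactly one child of each merge node. It is a *trace of the world $w$* if $w$ lies in the extent of all its leaves. By induction, $w$ is covered if and only if it has a trace.

Let $N$ be the number of triples over the vocabulary. Call two worlds equivalent if they lie in the same extents of statements of $G$, and let $R$ be the number of equivalence classes.

**Lemma 3.1.** *If a derivation of $\tau$ covers $x\neq\emptyset$, then so does a derivation of $\tau$, of at least the same degree, that is a union of at most $R$ traces and has at most $N$ inference nodes and $R-1$ merge nodes on each branch. In particular, the latter has at most $R\,2^N$ leaves.*

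The proof is in Appendix A.1.

**Proposition 3.2 (Soundness and completeness).** *$G\models\tau:\langle x,e\rangle$ if and only if some derivation of $\tau$ covers $x$ and has degree at least $e$.*

*Proof.* In any model, a derivation of $\rho$ with extent $z$ and degree $d$ gives $f_\rho(z)\ge d$. This follows by induction, using the first quasihomomorphism condition at merge nodes, and antitonicity with Definition 2.2(2) at inference nodes. Antitonicity then gives soundness.

Conversely, for $z\ne\emptyset$ let $g_\rho(z)$ be the greatest degree of a derivation of $\rho$ covering $z$, or $0$ if there is none. The maximum exists by Lemma 3.1. Put $g_\rho(\emptyset)=1$. Each $g_\rho$ is antitone, and merge nodes show that it is a quasihomomorphism. Leaves and inference nodes give the two conditions of Definition 2.2. So $(g_\rho)$ is a model, and entailment implies $g_\tau(x)\ge e>0$. ∎

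**Example 3.1.** Take the product t-norm and the graph

$$
\begin{array}{ll}
(\mathtt{ann},\mathsf{type},\mathtt{Intern}):\langle[2000,2005],1\rangle & (\mathtt{Intern},\mathsf{sc},\mathtt{Collab}):\langle\top,1\rangle\\
(\mathtt{ann},\mathsf{type},\mathtt{Advisor}):\langle[2005,2010],1\rangle & (\mathtt{Advisor},\mathsf{sc},\mathtt{Collab}):\langle\top,1\rangle\\
(\mathtt{Collab},\mathsf{sc},\mathtt{Staff}):\langle\top,0.5\rangle.
\end{array}
$$

We can derive $(\mathtt{ann},\mathsf{type},\mathtt{Staff})$ for each of the two periods and then merge. This covers $[2000,2010]$ with degree $0.25$. Merging at $(\mathtt{ann},\mathsf{type},\mathtt{Collab})$ instead uses the last statement only once, and gives $0.5$. The entailed degree is that of the best factorisation.

**Remark 3.1.** It is stated in [1] that compound annotations form a semiring under the pointwise operations. This needs correction. The pointwise maximum of the annotations denoted by $\langle[0,1],1\rangle$ and $\langle[1,2],1\rangle$ vanishes at $[0,2]$, so it is not a quasihomomorphism. With the sum of Remark 2.2, Example 3.1 shows that distributivity can fail. Entailment remains well defined, because it involves only the order and the product.

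## 4. The Complexity of Entailment

Our main result is the following. Hardness is under polynomial-time many-one reductions.

**Theorem 4.1.** *Deciding $G\models\tau:\langle x,e\rangle$, given the graph and the query, has the following complexity.*

| t-norm | Instances | time+fuzzy | provenance+fuzzy |
|---|---|---|---|
| product or Łukasiewicz | all | PSPACE-complete | NEXPTIME-complete |
| product or Łukasiewicz | acyclic graphs | NP-complete | NEXPTIME-complete |
| product or Łukasiewicz | unary degrees (including $e$) | NP-complete | $\Sigma_2^p$-complete |
| minimum | all | in P | coNP-complete |

*All lower bounds hold for separated hierarchies. All except PSPACE-hardness hold for acyclic separated hierarchies.*

The upper bounds rest on Lemma 3.1. The next three subsections prepare the lower bounds, and Appendix A.5 completes the proof.

### 4.1. Networks

It is convenient to replace degrees by additive costs. A *network* $H$ over a finite set $W$ of worlds is a directed multigraph with distinct terminals $s$ and $t$, in which no edge leaves $t$. Each edge has an extent contained in $W$ and a cost in $\mathbb N$.

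We read an edge from $u$ to $v$ as the triple $(u,\mathsf{sc},v)$, and speak of derivations *from $u$ to $v$*. We write them as expressions, with $+$ for merge and $\cdot$ for inference. The *cost* of a derivation is the sum of the costs of its leaves. For $X\subseteq W$, let $\operatorname{opt}_H(X)$ be the least cost of a derivation from $s$ to $t$ that covers $X$, or $\infty$ if there is none. We put $\operatorname{opt}_H(\emptyset)=0$.

If a trace of $w$ contains a node from $u$ to $v$, then its leaves below that node, read from left to right, form a walk from $u$ to $v$. We call it the *walk of $w$* below that node. Note that a walk uses each leaf at most once.

**Lemma 4.2 (Projection).** *Let $T$ be a derivation in $H$ from $u$ to $v$ that covers $X$, and fix a trace for each $w\in X$. Let $H'$ be a network with terminals $s',t'$.*

1. *Let $h$ map the vertices of $H$ to those of $H'$, with $h(u)=s'$ and $h(v)=t'$. Call a leaf from $a$ to $b$ active if it lies on one of the traces and $h(a)\ne h(b)$. Suppose that for each active leaf, $H'$ has an edge from $h(a)$ to $h(b)$ of the same cost, whose extent contains all worlds whose trace uses that leaf. Then the active leaves cost at least $\operatorname{opt}_{H'}(X)$ in total.*
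2. *Suppose that $H'$ is a subnetwork of $H$, and that $P,Q$ are disjoint sets of vertices outside $H'$. Suppose that the walk of each $w\in X$ visits some vertices of $P$, then follows a walk in $H'$ from $s'$ to $t'$, and then visits some vertices of $Q$ (possibly none in either case). Then the leaves of $T$ labelled with edges of $H'$ cost at least $\operatorname{opt}_{H'}(X)$ in total.*

**Lemma 4.3 (Translation).** *Let $\otimes$ be the product or Łukasiewicz t-norm. From a network $H$, a non-empty $X\subseteq W$ and an integer $K\ge1$, with numbers in binary, one can compute in polynomial time a separated hierarchy $G$ and a query that is entailed if and only if $\operatorname{opt}_H(X)\le K$. This holds*

1. *for time+fuzzy, if $W$, $X$ and the extents are listed explicitly;*
2. *for provenance+fuzzy, if $W=\{0,1\}^k$, and $X$ and the extents are given by propositional formulae.*

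*If $H$ is acyclic, so is $G$. If $K$ is in unary, the degrees can be output in unary.*

These lemmas are proved in Appendices A.2 and A.3.

### 4.2. Three constructions

Transitivity is associative, so a derivation may bracket a walk in any way, and will share expensive edges whenever it can. We need to prevent such sharing. To this end we add *heavy* edges, which an optimal derivation can afford only once, and new worlds, called *guards*, whose short walks determine where the heavy leaves are. Every other world that uses a heavy edge must then pass through the same leaf, and hence through all its ancestors.

Let $H'$ be a network with terminals $s',t'$ whose extents are contained in a set $U$. Guards lie outside $U$. Heavy edges cost $M$ and the other new edges cost $0$. In each case, $H$ denotes the extended network.

**Choice.** Given $a,b\in U$, take a guard $g$. Keep the terminals, and add two heavy edges from $s'$ to $t'$, with extents $\{g,a\}$ and $\{g,b\}$.

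**Sequence.** Given $a,b\in U$, take guards $g_1,g_2,g_3$. Add new terminals $s,t$, new vertices $p,m,q$, and the following edges.

| Edge | Cost | Extent |
|---|---|---|
| $s\to p$ | $M$ | $U\cup\{g_2\}$ |
| $m\to q$ | $M$ | $U\cup\{g_3\}$ |
| $m\to t$ | $M$ | $\{g_1,g_2\}$ |
| $s\to m$ | $0$ | $\{g_1,g_3\}$ |
| $p\to m$ | $0$ | $\{g_2,a\}$ |
| $q\to t$ | $0$ | $\{g_3,b\}$ |
| $p\to s'$, $q\to s'$, $t'\to m$, $t'\to t$ | $0$ | $U$ |

**Branching.** Given a partition $U=U_0\sqcup U_1$, take disjoint sets of guards $\Gamma_0,\Gamma_1$. Keep $t=t'$, and add a new terminal $s$ and new vertices $p_0,p_1$. For $i\in\{0,1\}$, add a heavy edge $s\to p_i$ with extent $U_i\cup\Gamma_i$, an edge $p_i\to s'$ with extent $U_i$, and an edge $p_i\to t$ with extent $\Gamma_i$.

**Proposition 4.4.** *In each of the following cases, assume that $d<M$.*

1. *(Choice.) Let $X\subseteq U$ and $d=\min(\operatorname{opt}_{H'}(X\setminus\{a\}),\operatorname{opt}_{H'}(X\setminus\{b\}))$. Then $\operatorname{opt}_H(X\cup\{g\})=M+d$.*
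2. *(Sequence.) Let $\emptyset\ne X\subseteq U$ and $d=\operatorname{opt}_{H'}(X\setminus\{a\})+\operatorname{opt}_{H'}(X\setminus\{b\})$. Then $\operatorname{opt}_H(X\cup\{g_1,g_2,g_3\})=3M+d$.*
3. *(Branching.) Let $X\subseteq U\cup\Gamma_0\cup\Gamma_1$ meet both $\Gamma_0$ and $\Gamma_1$, and let $d=\operatorname{opt}_{H'}(X\cap U_0)+\operatorname{opt}_{H'}(X\cap U_1)$. Then $\operatorname{opt}_H(X)=2M+d$.*

The proof is in Appendix A.4.

### 4.3. Intuition for the lower bounds

In Sequence and Branching, the network contains one copy of $H'$, but a derivation has to pay for two passages through it. In Sequence, this is so although a world could go from $s$ to $t$ through $H'$ just once: the guards leave no affordable bracketing for that shortcut.

Choice and Sequence add only a constant number of worlds each, so they can be iterated in the temporal domain. They act as existential and universal quantifiers. Iterated Branching uses exponentially many guards, which provenance formulae can describe. It makes an optimal derivation spell out an exponentially long table, whose entries the remaining worlds can test.

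### 4.4. Other t-norms

A *finite ordinal sum* is given by finitely many non-degenerate intervals $[\alpha,\beta]\subseteq[0,1]$ with disjoint interiors, called components. On each of them, $\otimes$ is an affinely rescaled product or Łukasiewicz t-norm. On arguments that share no component, it is the minimum.

**Corollary 4.5.** *Fix a finite ordinal sum with rational endpoints. Either it is the minimum, or the first three rows of Theorem 4.1 hold for it.*

*Proof.* Suppose that there is a component $[\alpha,\beta]$. For the lower bounds, replace each degree $y<1$ produced by Lemma 4.3, including that of the query, by $\alpha+(\beta-\alpha)y$. The same derivations reach the query's degree before and after this change.

For the upper bounds, note that Section 3 applies to any t-norm. Delete all statements of degree less than $e$. If $e$ is not interior to a component, then $e\otimes e=e$, so every remaining derivation has degree at least $e$, exactly as for the minimum. If $e$ is interior to a component $[\alpha,\beta]$, replace the degrees that are at least $\beta$ by $1$, and rescale the others and $e$ to $[0,1]$. This gives an equivalent instance for the product or Łukasiewicz t-norm. ∎

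### 4.5. Discussion

1. The high lower bounds do not come from normalising the input, since each triple of a separated graph carries a single pair. Indeed, testing $\overline A(x)\ge e$ for a given time+fuzzy annotation $A$ is in NP, by guessing $J\subseteq A$. It is the interaction with transitivity that leads to PSPACE.
2. The PSPACE and NEXPTIME reductions use degrees exponentially close to $1$. The third row of Theorem 4.1 gives the exact complexity when precision is low.
3. The results concern the semantics of [1], in which joining two periods multiplies their degrees. One could instead define the degree over a period as the least degree over its time points, in the spirit of [7]. For hierarchies this takes polynomial time, with one best-path computation for each class of time points.

## 5. Conclusion

We have classified ground entailment for the time+fuzzy and provenance+fuzzy compounds of Annotated RDFS. Under the minimum t-norm, reasoning can be done one world at a time. Under the product and Łukasiewicz t-norms, a reasoner has to find an optimal factorisation of the proofs for all worlds together. With binary degrees, this makes plain subclass reasoning complete for PSPACE and NEXPTIME, respectively.

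## Appendix A. Proofs of theorems and propositions

### A.1. Proof of Lemma 3.1

Consider the derivations of $\tau$ that cover $x$ and whose leaves form a sub-multiset of the leaves of the given one. All have at least the given degree. Choose one, $T$, that minimises
$$\Phi(T)=\sum_{\ell\text{ a leaf}}\big(1+\text{number of inference nodes above }\ell\big).$$

*Inference nodes.* Suppose that an inference node $\nu$ has a proper descendant $\nu'$ with the same triple. Write $T_\nu$ and $T_{\nu'}$ for their subtrees. If no merge node lies strictly between them, the extent of $\nu$ is contained in that of $\nu'$. Replacing $T_\nu$ by $T_{\nu'}$ then preserves coverage and decreases $\Phi$.

Otherwise, let $\mu$ be the lowest merge node strictly between them. The child of $\mu$ towards $\nu'$ has its extent inside that of $\nu'$. Obtain $S$ from $T_\nu$ by replacing the subtree at $\mu$ with the subtree at its other child. A world covered by $T_\nu$ but not by $T_{\nu'}$ is still covered by $S$. So we may replace $T_\nu$ by the merge of $S$ and $T_{\nu'}$. No leaf is duplicated or gains an inference ancestor, and the leaves of $T_{\nu'}$ lose the ancestor $\nu$. Again $\Phi$ decreases.

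Both cases contradict minimality. Hence the inference nodes on a branch have distinct triples, and there are at most $N$ of them.

*Merge nodes.* Pick one world of $x$ from each class that meets $x$, and a trace for each. If some node lies on none of these traces, take a highest such node. Its parent is a merge node. Replacing the parent by its other child preserves coverage and decreases $\Phi$. So $T$ is the union of the traces.

No trace contains both children of a merge node, and each child lies on some trace. The number of traces through the current node therefore drops at each merge node of a branch, which allows at most $R-1$ of them. Finally, a trace branches only at inference nodes, so it has at most $2^N$ leaves. ∎

### A.2. Proof of Lemma 4.2

We may assume $X\neq\emptyset$. For a node $\nu$, let $X_\nu$ be the set of worlds whose trace contains $\nu$. Suppose that $\nu$ goes from $a$ to $b$, with $X_\nu\ne\emptyset$ and $h(a)\ne h(b)$. We construct by induction a derivation in $H'$ from $h(a)$ to $h(b)$ that covers $X_\nu$ and costs no more than the active leaves below $\nu$.

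- For a leaf, use the edge provided by the hypothesis.
- For a merge node, take the derivations for those children that lie on a trace, and merge them if there are two.
- For an inference node with middle vertex $z$, both children have the same set $X_\nu$. If $h(z)=h(a)$, use the derivation for the right child. If $h(z)=h(b)$, use that for the left child. Otherwise, join both by an inference node.

At the root this gives (1). For (2), let $h$ be the identity on $H'$, send $P$ to $s'$ and $Q$ to $t'$, and be arbitrary elsewhere. Every active leaf is then labelled with an edge of $H'$, and (1) applies. ∎

### A.3. Proof of Lemma 4.3

*Covering all worlds.* Add an edge from $s$ to $t$ with cost $0$ and extent $W\setminus X$. The new optimum for $W$ equals $\operatorname{opt}_H(X)$. One inequality follows by merging with this edge, and the other from Lemma 4.2(2). Since no edge leaves $t$, no cycle is created.

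*Separating.* Replace each edge $u\to v$, of extent $Y$ and cost $c$, by two edges through a fresh vertex $z$. The edge $u\to z$ has extent $Y$ and cost $0$, and $z\to v$ has extent $W$ and cost $c$. Substituting these pairs for the leaves of a derivation shows that the optimum does not increase. It does not decrease either, by Lemma 4.2(1) with $h(z)=u$ and $h$ the identity on old vertices. Indeed, a world whose walk uses $z\to v$ has just used $u\to z$, so it lies in $Y$.

*Degrees.* Cap all costs at $K+1$, which does not affect the question. Put $\varepsilon=(K+1)^{-2}$. Give an edge of cost $c$ the degree $1-c\varepsilon$, and let $e=1-K\varepsilon$. For both t-norms, a derivation of cost $C$ has degree between $1-C\varepsilon$ and $\exp(-C\varepsilon)$. If $C\le K$, the degree is at least $e$. If $C\ge K+1$, it is at most
$$\exp(-(K+1)\varepsilon)\le 1-(K+1)\varepsilon+\tfrac12(K+1)^2\varepsilon^2=e-\tfrac{\varepsilon}{2}<e.$$

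*Extents.* The query triple is $(s,\mathsf{sc},t)$. The edges $z\to v$ receive the extent $\top$, and the other extents are translated as follows.

For time, let $W=\{1,\dots,k\}$. Translate $Y$ into $\bigcup_{i\in Y}[i,i+1]$, and use the query extent $[1,k+1]$. A trace of $i$ is a trace of every point of $[i,i+1]$. Conversely, a trace of the point $i+\frac12$ is a trace of $i$.

For provenance, put each formula in negation normal form. Replace the $i$-th variable by an atomic provenance $\pi_i$, and its negation by another one, $\pi_i'$. Use the query extent $\bigwedge_i(\pi_i\lor\pi_i')$. Its minimal models correspond exactly to the elements of $\{0,1\}^k$, and on them each translated formula agrees with the original. Extents are upward closed, so covering the minimal models suffices.

In both cases, a derivation covers the query extent if and only if it covers $W$ in the network. Only transitivity applies in a hierarchy, so Proposition 3.2 finishes the proof. ∎

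### A.4. Proof of Proposition 4.4

We write $uv$ for the new edge $u\to v$. In the expressions below, a summand that calls for a derivation covering the empty set is omitted. For each lower bound, we fix an optimal derivation $T$ and a trace for each world to be covered.

**Choice.** Merging the appropriate heavy edge with an optimal derivation in $H'$ costs $M+d<2M$. So $T$ has at most one heavy leaf, and it needs one to cover $g$. Say that this leaf has extent $\{g,a\}$. The walks of the worlds in $X\setminus\{a\}$ then lie in $H'$. By Lemma 4.2(2), the other leaves cost at least $\operatorname{opt}_{H'}(X\setminus\{a\})\ge d$.

**Sequence.** Let $T_a$ and $T_b$ be optimal derivations in $H'$ for $X\setminus\{a\}$ and $X\setminus\{b\}$. The derivation
$$\big(sm+sp\cdot(pm+ps'\cdot T_a\cdot t'm)\big)\cdot\big(mt+mq\cdot(qt+qs'\cdot T_b\cdot t't)\big)$$
covers $X$ and the guards, at cost $3M+d<4M$.

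Each guard has a single walk from $s$ to $t$. These are $s,m,t$ for $g_1$; $s,p,m,t$ for $g_2$; and $s,m,q,t$ for $g_3$. Thus each heavy edge labels at least one leaf of $T$, and by the cost bound exactly one.

The trace of $g_1$ has a unique inference node $\nu$. Its left child $\nu_1$ goes from $s$ to $m$, and its right child $\nu_2$ from $m$ to $t$. We locate the heavy leaves in turn.

1. The leaf $mt$ lies below $\nu_2$, by the trace of $g_1$.
2. The trace of $g_2$ contains this leaf, hence $\nu$, and hence $\nu_1$. Its walk below $\nu_1$ is $s,p,m$. So the leaf $sp$ lies below $\nu_1$.
3. Every $w\in X$ starts with $sp$, so its trace contains $\nu$, $\nu_1$ and $\nu_2$. The only edge leaving $m$ whose extent contains $w$ is $mq$. As $X\ne\emptyset$, the leaf $mq$ lies below $\nu_2$.

Let $w\in X$. Its walk below $\nu_1$ cannot use $mq$, so it visits $m$ only at its end. If $w\ne a$, this walk consists of $s,p$, then a walk in $H'$ from $s'$ to $t'$, then $m$. Its walk below $\nu_2$ can use $mq$ only once, so it visits $m$ only at its start. If $w\ne b$, this walk consists of $m,q$, then a walk in $H'$ from $s'$ to $t'$, then $t$.

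Apply Lemma 4.2(2) to the subtrees at $\nu_1$ and $\nu_2$, which are disjoint. The leaves of $T$ labelled with edges of $H'$ cost at least $d$ in total.

**Branching.** Let $T_i$ be optimal in $H'$ for $X\cap U_i$. The derivation
$$sp_0\cdot(p_0t+p_0s'\cdot T_0)+sp_1\cdot(p_1t+p_1s'\cdot T_1)$$
covers $X$ at cost $2M+d<3M$.

Pick $g_i\in X\cap\Gamma_i$. Its only walk is $s,p_i,t$, so each heavy edge labels exactly one leaf of $T$. Let $\nu_i$ be the unique inference node on the trace of $g_i$. It goes from $s$ to $t$ and lies above the leaf $sp_i$. The nodes $\nu_0,\nu_1$ are distinct, since their middle vertices differ. All their proper ancestors are merge nodes, so their subtrees are disjoint.

Every $w\in X\cap U_i$ starts with $sp_i$, so its trace contains $\nu_i$. Its walk below $\nu_i$ consists of $s,p_i$ and a walk in $H'$ from $s'$ to $t'$. Applying Lemma 4.2(2) to both subtrees, the leaves labelled with edges of $H'$ cost at least $d$. ∎

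### A.5. Proof of Theorem 4.1

We split the proof into five lemmas. Let $n$ be the size of the instance, so that $N$ is polynomial in $n$. For time, the interval endpoints cut the line into $O(n)$ *cells*, namely the endpoints and the gaps between them. Membership in every extent of the instance is constant on a cell, so $R=O(n)$. For provenance, $R\le2^n$.

For a world $w$ and a degree $y$, let $G_{w,y}$ be the set of triples that have a statement with degree at least $y$ and extent containing $w$. Its classical closure is computable in polynomial time.

**Lemma A.1.** *For the minimum t-norm, time+fuzzy entailment is in P and provenance+fuzzy entailment is coNP-complete.*

*Proof.* The query is entailed if and only if, for every $w\in x$, the triple $\tau$ lies in the classical closure of $G_{w,e}$. Indeed, in a derivation of degree at least $e$, a trace of $w$ gives a classical proof from $G_{w,e}$. Conversely, we can merge one such proof for each class of worlds. This gives both upper bounds.

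For hardness, translate a propositional formula $\varphi$ into a monotone formula $\varphi'$ as in Appendix A.3. Then $\varphi$ is valid if and only if the statement $(s,\mathsf{sc},t):\langle\varphi',1\rangle$ entails $(s,\mathsf{sc},t):\langle\bigwedge_i(\pi_i\lor\pi_i'),1\rangle$. ∎

From now on, $\otimes$ is the product or the Łukasiewicz t-norm.

**Lemma A.2.** *The upper bounds in the first three rows of Theorem 4.1 hold.*

*Proof.* By Proposition 3.2, it suffices to look for a derivation $T$ as in Lemma 3.1.

*Provenance.* Guess $T$, which has at most exponentially many leaves. Check coverage for every valuation, and compute the degree exactly. This takes nondeterministic exponential time.

*Time.* Here $T$ has polynomial depth. Generate it nondeterministically in depth-first order. For each node of the current branch, store its kind, its triple, and the triple and set of covered cells of any completed child. Also count the number $k_i\le R2^N$ of leaves labelled with the $i$-th statement, whose degree is $y_i$.

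For the Łukasiewicz t-norm, it remains to test $\sum_ik_i(1-y_i)\le1-e$. For the product, we test $\prod_iy_i^{k_i}\ge e$. After clearing denominators and using repeated squaring, this asks for the sign of an integer given by a polynomial-size straight-line program over $+,-,\times$. That problem lies in the counting hierarchy [15], and hence in PSPACE. Savitch's theorem removes the nondeterminism.

*Time, acyclic graphs.* No derivable triple has a keyword as subject or object. By inspection of the rules, the leaves of a trace are as follows.

- For an $\mathsf{sc}$- or $\mathsf{sp}$-triple, they form a path of such statements. For a $\mathsf{dom}$- or $\mathsf{range}$-triple, there is one leaf.
- For a triple with a non-keyword predicate, they consist of one such statement and a possibly empty $\mathsf{sp}$-path.
- For a $\mathsf{type}$-triple, they consist of a possibly empty $\mathsf{sc}$-path, together with either one $\mathsf{type}$-statement, or one $\mathsf{dom}$- or $\mathsf{range}$-statement and leaves as in the previous item.

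By acyclicity, no trace uses a statement twice. So $T$ has at most $R|G|$ leaves, and the problem is in NP.

*Unary degrees.* Every degree below $1$ is at most $1-1/n$, and $e\ge1/n$. Both t-norms are bounded by the product. Hence $T$ has $k\le n\ln n$ leaves of degree below $1$, which we call *fuzzy*.

For a triple $\rho$, let $C(\rho)$ be the set of worlds $w$ for which $\rho$ lies in the closure of $G_{w,1}$. This is the union of the finitely many extents of derivations of $\rho$ without fuzzy leaves. So the *auxiliary* statement $\rho:\langle C(\rho),1\rangle$ holds in every model, and may soundly be used as a leaf. We store such a leaf by naming $\rho$.

Replace each maximal subtree of $T$ without fuzzy leaves by an auxiliary leaf. Every remaining internal node lies above a fuzzy leaf, so at most $kN$ inference nodes remain. Call a maximal connected set of merge nodes a *cluster*. The auxiliary leaves attached to one cluster are identical, and we keep only one of them. Each cluster has a child that is an inference node or a fuzzy leaf, so there are at most $k(N+1)$ clusters. The resulting tree has size $O(kN+1)$.

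Guess this tree and compute its degree. Whether it covers a given world is decidable in polynomial time. Checking all cells gives NP for time, and quantifying universally over valuations gives $\Sigma_2^p$ for provenance. ∎

The remaining lemmas construct networks. Lemma 4.3 then turns them into separated hierarchies.

**Lemma A.3.** *With unary degrees and acyclic separated hierarchies, entailment is NP-hard for time+fuzzy and $\Sigma_2^p$-hard for provenance+fuzzy.*

*Proof.* We use only parallel edges of cost $1$ from $s$ to $t$. With explicit extents, deciding $\operatorname{opt}_H(W)\le K$ is Set Cover, where $K$ may be assumed to be at most the number of sets.

For provenance, take a sentence $\exists y\in\{0,1\}^k\,\forall z\,\psi(y,z)$. The worlds are binary codes of the tuples $(\ell,y,z)$ with $0\le\ell\le k$. For $1\le i\le k$ and $b\in\{0,1\}$, there is an edge $(i,b)$ whose extent is given by "$\ell=i$, or $\ell=0$ and $y_i\ne b$". Let $X$ be given by "$\ell\ne0$ or $\neg\psi(y,z)$".

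A cover of $X$ of cost at most $k$ contains exactly one edge $(i,b_i)$ for each $i$. These edges cover $X$ if and only if $\psi(b_1\cdots b_k,z)$ holds for all $z$. ∎

**Lemma A.4.** *Time+fuzzy entailment is PSPACE-hard for separated hierarchies.*

*Proof.* We reduce from the truth of a quantified Boolean formula $Q_rz_r\cdots Q_1z_1\,\psi$, with $r\ge1$ and $\psi$ in disjunctive normal form. The worlds are the $2r$ literals and the guards introduced below.

The network $H_0$ consists of parallel edges between its terminals. For each term of $\psi$ there is an edge of cost $1$, whose extent contains all literals except the complements of those in the term. One further edge has cost $2$ and contains all literals. Put $K_0=1$.

Obtain $H_i$ from $H_{i-1}$ with $a=z_i$, $b=\neg z_i$ and $M=5K_{i-1}$, where $U$ consists of the literals and all earlier guards.

- If $Q_i=\exists$, apply Choice and put $K_i=6K_{i-1}$.
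- If $Q_i=\forall$, apply Sequence and put $K_i=17K_{i-1}$.

For an assignment $\sigma$ to $z_{i+1},\dots,z_r$, let $X_\sigma$ consist of all guards of $H_i$ and all literals that $\sigma$ does not make false. We claim that
$$K_i\le\operatorname{opt}_{H_i}(X_\sigma)\le2K_i,$$
with equality on the left if and only if $Q_iz_i\cdots Q_1z_1\,\psi$ is true under $\sigma$.

For $i=0$, the set $X_\sigma$ consists of the true literals. One edge of cost $1$ covers it exactly when $\sigma$ satisfies the corresponding term. If there is no such term, the optimum is $2$.

For $i>0$, let $X$ be $X_\sigma$ without the newest guards. Then $X\setminus\{a\}$ and $X\setminus\{b\}$ are the sets belonging to the extensions of $\sigma$ by $z_i=0$ and $z_i=1$. By induction, their optima $d_0,d_1$ in $H_{i-1}$ lie in $[K_{i-1},2K_{i-1}]$. Hence $d_0+d_1<M$, and Proposition 4.4 gives
$$\operatorname{opt}_{H_i}(X_\sigma)=\begin{cases}5K_{i-1}+\min(d_0,d_1)&\text{if }Q_i=\exists,\\ 15K_{i-1}+d_0+d_1&\text{if }Q_i=\forall.\end{cases}$$
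This value lies in $[K_i,2K_i]$. It equals $K_i$ exactly when at least one, respectively both, of $d_0,d_1$ equal $K_{i-1}$. The claim follows.

For $i=r$, the set $X_\sigma$ is the set $W$ of all worlds. So the formula is true if and only if $\operatorname{opt}_{H_r}(W)\le K_r$. As $|W|\le5r$ and $K_r\le17^r$, Lemma 4.3(1) gives a polynomial reduction. ∎

**Lemma A.5.** *Provenance+fuzzy entailment is NEXPTIME-hard for acyclic separated hierarchies.*

*Proof.* We reduce from Succinct 3-Colourability, which is NEXPTIME-complete [16, 17]. The input is a Boolean circuit $E$ with $2r$ inputs, $r\ge1$. The question is whether some $f:\{0,1\}^r\to\{1,2,3\}$ satisfies $f(a)\ne f(a')$ whenever $E(a,a')=1$.

*Worlds.* A world is a tuple $(\ell,a_1,c_1,a_2,c_2,z)$. Here $a_1,a_2\in\{0,1\}^r$ are addresses, $c_1,c_2$ are colours, and $z$ assigns a bit to each gate of $E$. The *mode* $\ell$ is either $\mathsf{test}$ or a pair $(j,i)$ with $j\in\{1,2\}$ and $0\le i\le r$.

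The set $X$ contains all worlds whose mode is not $\mathsf{test}$. It also contains the test worlds in which $z$ lists the correct gate values on input $(a_1,a_2)$ and
$$(a_1=a_2\ \land\ c_1\ne c_2)\quad\text{or}\quad(E(a_1,a_2)=1\ \land\ c_1=c_2).\tag{1}$$
We code worlds as bit strings. Strings that are not codes belong neither to $X$ nor to any extent. Since $z$ is part of the world, $X$ is defined by a formula of polynomial size, and so is every extent below.

*Tables.* Fix $j\in\{1,2\}$. Let $W_i^j$ be the set of worlds whose mode is $\mathsf{test}$ or $(j,i')$ with $i'\le i$.

The network $H_0^j$ has three parallel edges of cost $1$, one for each colour $c$. The extent of edge $c$ consists of the worlds of mode $(j,0)$ and the test worlds with $c_j\ne c$. Any two of these edges cover $W_0^j$.

Obtain $H_i^j$ from $H_{i-1}^j$ by Branching, with $M=5\cdot12^{i-1}$ and $U=W_{i-1}^j$. The guards are the worlds of mode $(j,i)$. Both $U$ and the guards are partitioned by the $i$-th bit of $a_j$.

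Let $Y\subseteq W_r^j$ contain all worlds of the modes $(j,0),\dots,(j,r)$. Call an address $a$ *bad* for $Y$ if every colour occurs as $c_j$ in some test world of $Y$ with $a_j=a$. For an assignment $\sigma$ to the address bits $i+1,\dots,r$, let $Y_\sigma$ be the set of worlds of $Y\cap W_i^j$ in which $a_j$ extends $\sigma$. We claim that
$$\operatorname{opt}_{H_i^j}(Y_\sigma)=12^i+\#\{\text{bad addresses extending }\sigma\}.\tag{2}$$

For $i=0$, the set $Y_\sigma$ is non-empty. It is covered by one edge if the address $\sigma$ is not bad, and needs two otherwise.

For $i>0$, the set $Y_\sigma$ meets both sets of guards. Its intersections with $U_0$ and $U_1$ are the sets belonging to the two extensions of $\sigma$. By induction, the quantity $d$ of Proposition 4.4(3) is $2\cdot12^{i-1}$ plus the number of bad addresses extending $\sigma$. Thus $d\le2\cdot12^{i-1}+2^i<M$, and the optimum is $10\cdot12^{i-1}+d$. This proves (2).

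In particular, $\operatorname{opt}_{H_r^j}(Y)\ge12^r$. Equality holds if and only if some $f_j:\{0,1\}^r\to\{1,2,3\}$ satisfies $f_j(a_j)\ne c_j$ for all test worlds of $Y$.

*Combining the tables.* Form $H$ from disjoint copies of $H_r^1$ and $H_r^2$ by identifying their corresponding terminals. This network is acyclic, and each walk from $s$ to $t$ lies in one of the two copies. Therefore
$$\operatorname{opt}_H(X)=\min_{X=Y_1\sqcup Y_2}\big(\operatorname{opt}_{H_r^1}(Y_1)+\operatorname{opt}_{H_r^2}(Y_2)\big).$$
Here $\le$ follows by merging. For $\ge$, fix traces in an optimal derivation, partition $X$ according to the copy that contains each world's walk, and apply Lemma 4.2(2) to each part.

In a partition with a finite sum, $Y_j$ is contained in $W_r^j$ and contains all worlds of the modes $(j,0),\dots,(j,r)$. By (2), we thus have $\operatorname{opt}_H(X)\le2\cdot12^r$ if and only if there are $f_1,f_2$ such that every test world of $X$ satisfies
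$$f_1(a_1)\ne c_1\quad\text{or}\quad f_2(a_2)\ne c_2.$$
For the worlds of the first kind in (1), this says that $f_1=f_2$. For those of the second kind, it then says that this function is a proper colouring. The network has polynomial size and its costs have $O(r)$ bits, so Lemma 4.3(2) completes the reduction. ∎

Lemmas A.1–A.5 together prove Theorem 4.1. ∎
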